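\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assn}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dynamic minimisation of the commute time on a network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prompted by a question of Hern\'andez-Hern\'andez and Jacka, we minimise the expected time that a reversible random walk on a graph needs to go from $a$ to $b$ and back. Each conductance may be given any non-negative value when the walk first reaches its edge, and can never be changed. With conductances fixed in advance, the minimum is twice the square of the distance from $a$ to $b$.

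Subdivide every edge of a fixed finite connected graph into $n$ edges. If no bridge separates $a$ from $b$, we show that the dynamic minimum is asymptotic to $2\Lambda^2n^2/\log_{k+2}n$. Here $\log_j$ is the $j$-fold iterated logarithm, $k$ is the number of cut vertices separating $a$ from $b$, and $\Lambda$ is the length in the original graph of a shortest cycle through $b$ and the last of these vertices (through $b$ and $a$ if $k=0$). If a bridge does separate $a$ from $b$, the minimum has order $n^2$. On every locally finite, one-ended, vertex-transitive graph, such as $\Z^2$, the minimum is linear in the distance.
\end{abstract}

\maketitle

\section{Introduction}
Suppose that $X$ is the reversible random walk on a connected, locally finite graph $G$ with conductances $c(xy)\ge0$. From $x$ it moves to a neighbour $y$ with probability
\[
\frac{c(xy)}{\pi(x)},\qquad\text{where }\pi(x):=\sum_{y\sim x}c(xy).
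\]
Start the walk at $a$, fix a vertex $b$ at graph distance $d\ge1$ from $a$, and write $T_x$ for the hitting time of $x$. The commute time is
\[
\s:=\inf\{t>T_b:\ X_t=a\}.
\]

\begin{prob}\label{prob}
Find $\V(G)=\V(G;a,b):=\inf\E[\s]$, when the conductance of each edge may be chosen, in the light of the past, at the first visit to one of its endpoints, and is fixed from then on.
\end{prob}

For conductances chosen at time $0$, the commute time identity of \cite{CRRST} reads $\E[\s]=2R(a,b)\sum_ec(e)$, where $R$ is effective resistance. The Nash-Williams and Cauchy--Schwarz inequalities then show that the static minimum is $2d^2$ on every graph. It is attained by unit conductances on a geodesic and zero conductances elsewhere. In Markov chain Monte Carlo, the usual way round this diffusive barrier is to give up reversibility (see \cite{DHN}).

Control at first visits was introduced by Jacka and Hern\'andez-Hern\'andez \cite{JH}, with simulated tempering in mind. They showed that a diffusion or a birth and death chain started at one end of its interval gains nothing from it. In \cite{HJ} they considered a diffusion with an interior starting point, and finished by proposing the corresponding problem on a graph. Problem \ref{prob} is the formulation that we adopt. We know of no earlier results on it beyond the case of a path.

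We show that cycles change the answer. Let $H_n$ be obtained from a fixed finite connected graph $H$, containing $a$ and $b$, by subdividing each edge into $n$ edges. This is the network analogue of the diffusion problem. If no bridge of $H$ separates $a$ from $b$, then (Theorem \ref{main})
\begin{equation}\label{answer}
\V(H_n)\sim\frac{2\Lambda^2n^2}{\log_{k+2}n}\qquad(n\to\infty).
\end{equation}
Here $\log_j$ is the $j$-fold iterated natural logarithm and $k$ is the number of cut vertices separating $a$ from $b$. The number $\Lambda$ is the length of a shortest cycle of $H$ through $b$ and the last such vertex (through $b$ and $a$ if $k=0$). Thus for antipodal points of a cycle the answer is asymptotically $8d^2/\log\log d$, and each cut vertex adds one more logarithm. If a bridge separates $a$ from $b$, then $\V(H_n)$ has order $n^2$; in this case we do not identify the constant.

With many cycles the diffusive barrier disappears. On every locally finite, one-ended, vertex-transitive graph, $\V$ has order $d$ (Theorem \ref{linear}). Such a speed-up needs exponentially many simple paths from $a$ to $b$: if there are $N<\infty$ of them, then $\V\ge(d-1)^2/(4\log(2dN))$ (Theorem \ref{paths}).

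Our controlled processes are adaptive random walks in changing environment, in the sense of Amir, Benjamini, Gurel-Gurevich and Kozma \cite{ABGK}. That paper uses potential supermartingales on trees, and shows that raising conductances once, from $1$ to $2$, can make the walk on $\Z^2$ transient. A commute is a different task, since whatever speeds the outward journey is still in place on the way back. This also separates Problem \ref{prob} from models in which the controller can steer at every visit \cite{BD,GHSS}. For static networks, the trade-off between speed and growth of the conductances is described by the Carne--Varopoulos bound \cite{Carne,Var}. Vir\'ag \cite{Virag} gave it a sharp form by decomposing the network into paths. Section 4.1 supplies a substitute for these results that survives adaptive control.

Section 2 sets up the model. In Section 3 we construct a policy which attains \eqref{answer}, and in Section 4 we show that no policy does better. Section 5 deals with graphs having many cycles, and Section 6 lists some open problems.

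\section{The model and some notation}
\subsection{The model}
All graphs are simple, connected and locally finite. We let $X$ run in continuous time and jump at total rate $1$. The mean of a stopping time equals the mean number of jumps made by that time, so this does not alter $\V$.

Define the local time at $x$, and the time charged to a set of edges $\gamma$, by
\[
L_x(t):=\frac1{\pi(x)}\int_0^t1_{(X_u=x)}\,du,\qquad
\Theta_\gamma(t):=\sum_{xy\in\gamma}c(xy)\bigl(L_x(t)+L_y(t)\bigr),
\]
with $L_x=0$ until $x$ is visited. The time charged to the set of all edges is $t$.

For a \emph{fixed} finite network we shall use the standard estimate
\begin{equation}\label{green}
\E_x[L_y(T_z)]\le\min\{R(x,z),R(y,z)\},
\end{equation}
together with the fact that $R(x,z)$ is at most the total resistance $\sum1/c$ of any path from $x$ to $z$ (see \cite[Chapter 2]{LP}).

\subsection{The control setting}
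We say that the edge $xy$ is \emph{reached} at time $T_x\wedge T_y$.

\begin{defn}
A \emph{policy} consists of a filtered probability space, an adapted jump process $X$ with $X_0=a$, and random conductances $c(xy)\in[0,\infty)$ with $\pi(a)>0$, such that:
\begin{enumerate}
\item each $c(xy)$ is $\F_{T_x\wedge T_y}$-measurable;
\item $X$ jumps from $x$ to $y$ with $(\F_t)$-intensity $c(xy)/\pi(x)$.
\end{enumerate}
The infimum in Problem \ref{prob} is over all policies.
\end{defn}

\begin{rem}
Zero conductances allow the controller to confine the walk to a subgraph. The controller may also plan conductances in advance, and revise the plan on edges that have not yet been reached.
\end{rem}

\begin{assn}\label{A}
$H$ is a fixed finite graph containing $a$ and $b$, and $H_n$ is obtained by replacing each edge of $H$ by a path of $n$ edges.
\end{assn}

Let $v_1,\dots,v_k$ be the vertices of $H$, other than $a$ and $b$, which lie on every path from $a$ to $b$, in the order in which they are met. Put $v_0=a$ and $v_{k+1}=b$.

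Suppose that no bridge separates $a$ from $b$. Then $v_i$ and $v_{i+1}$ lie in a common $2$-connected block, and hence on a common cycle. Let $Z_i$ be a shortest such cycle, and let $\Lambda$ be the length of $Z_k$ in $H$. These cycles are disjoint, except that $Z_{i-1}$ and $Z_i$ share $v_i$.

\subsection{Heuristic for the optimal strategy}
Conductances which grow geometrically by a total factor $K$ along a path of $N$ edges carry the walk across it in time about $2N^2/\log K$. On a cycle this growth has to be paid for. The walk ends its circuit in a well, separated from $a$ by the edges that it explored in the wrong direction at the start. The affordable $K$ is roughly the ratio of the resistances initially explored in the right and wrong directions.

That ratio is typically of order $1$, but the controller can wait. At each spatial scale a simple random walk has a chance of order $1/K$ of having a range which is lopsided by a factor $K$. This is the mechanism behind Hirsch's law for the running maximum \cite{Hirsch}. About $\log n$ scales can be tried at negligible cost, so $K$ can be nearly $\log n$.

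If a second cycle follows, the search for a lopsided range there must fit inside the factor $K$ already won. Only about $\log K$ scales are available, and so one more logarithm appears.

\section{The candidate optimal payoff}
\subsection{Initial calculations}
Let $\alpha>\beta>0$. A path $y_0,\dots,y_N$ is a \emph{ramp from $\alpha$ to $\beta$} if its $l$th edge has resistance $1/c_l=r_{l-1}-r_l$, where $r_l:=\alpha(\beta/\alpha)^{l/N}$. Its \emph{cost} is
\begin{equation}\label{ramp}
\sum_{l=1}^Nc_l(r_{l-1}+r_l)=N\coth\Bigl(\frac{\log(\alpha/\beta)}{2N}\Bigr)\le N+\frac{2N^2}{\log(\alpha/\beta)}.
\end{equation}
The total conductance of a ramp is at most its cost divided by $2\beta$.

Next, consider simple random walk started at the centre of a star with two or three arms of length $m$, one of which is distinguished. Let $\mu$ be the greatest depth so far attained on the other arms. For an integer $K\ge2$, say that the walk is \emph{$K$-lucky} at the first time when it is on the distinguished arm at depth at least $K(1+\mu)$. Since $\mu$ never decreases, the walk is then at a vertex it has not visited before.

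\begin{lem}\label{luck}
The probability that the walk has not been $K$-lucky by the time it first hits the tip of an arm is at most
\[
\exp\Bigl(-\frac1{6K}\Bigl\lfloor\frac{\log m}{\log 2K}\Bigr\rfloor\Bigr).
\]
\end{lem}

\begin{proof}
Let $y=(2K)^j$, where $j\ge0$ and $2Ky\le m$. Start a trial when depth $y$ is first attained. The trial succeeds if the walk attains depth $2Ky$ on the distinguished arm before depth $2y$ on another arm. By gambler's ruin, its conditional probability of success is at least $\frac12\cdot\frac1{1+2K}\ge\frac1{6K}$. Success implies luck, and each trial is decided by the time the next one starts.
\end{proof}

\subsection{The candidate policy}
Suppose that no bridge separates $a$ from $b$. Fix $\delta\in(0,\frac13)$ and let $n$ be large. We use only the subdivided cycles $Z_0,\dots,Z_k$. Split $Z_i$ at $v_i$ and $v_{i+1}$ into an outward arc $P_i$ and a return arc $Q_i$. Define
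\[
m_0=\lfloor\sqrt n\rfloor,\qquad m_{i+1}=\bigl\lfloor(\log m_i)^{(1-\delta)/3}\bigr\rfloor,\qquad K_i=m_{i+1}^3\qquad(0\le i\le k),
\]
so that
\begin{equation}\label{logK}
\log K_i\sim(1-\delta)\log_{i+2}n.
\end{equation}

Let $\Sigma_i$ be the star formed by the first $m_i$ edges from $v_i$ along each of $P_i$, $Q_i$ and (if $i\ge1$) $Q_{i-1}$. The arm in $P_i$ is the distinguished one. Put $u_0=1$, and proceed as follows for $i=0,\dots,k$.

Give the edges of $\Sigma_i$ resistance $u_i$ as they are reached, until the time $\tau_i$ at which the walk is $K_i$-lucky in $\Sigma_i$. At that time set $\rho_i:=(1+\mu)u_i$. Resistance $u_i$ is kept on the edges of $P_i$ between $v_i$ and $X_{\tau_i}$. It is also kept on the first $1+\mu$ edges of each other arm, which form a \emph{barrier} of resistance $\rho_i$. No other edge of $\Sigma_i$ was reached before $\tau_i$, so we are free to plan as follows.
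\begin{itemize}
\item If $i<k$, put $u_{i+1}=m_{i+1}\rho_i$ and $\beta_i=m_{i+1}u_{i+1}=K_i^{2/3}\rho_i$. Make the rest of $P_i$ a ramp from $K_i^{1-\delta}\rho_i$ to $\beta_i$.
\item If $i=k$, put $\beta_k=3\rho_k$. Make the rest of $Z_k$, running from $X_{\tau_k}$ through $b$ to the barrier on $Q_k$, a single ramp from $K_k^{1-\delta}\rho_k$ to $\beta_k$. For each $j<k$, make the part of $Q_j$ between its two barriers a ramp from $u_{j+1}$ to $3\rho_j$, directed towards $v_j$.
\end{itemize}
Put $\beta_{-1}=m_0u_0$. Then $\rho_i$ increases with $i$, and
\begin{equation}\label{order}
u_i\le\rho_i\le\beta_i\le K_i\rho_i\le m_iu_i=\beta_{i-1}.
\end{equation}

Set $\tau_{-1}=0$ and $\tau_{k+1}=T_b$, and call the period from $\tau_i$ to $\tau_{i+1}$ \emph{stage $i$}. The stage \emph{fails} if, before it is complete, the walk returns to $v_i$ (for $i\ge0$) or hits a tip of $\Sigma_{i+1}$ (for $i<k$). In that case we abandon the plan, and give conductance $n/\beta_i$ to every edge of the cycles that was not reached before the failure.

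\subsection{The payoff of the candidate}
\begin{prop}\label{upper}
Under this policy,
\[
\E[\s]\le\Bigl(\frac{2\Lambda^2}{(1-\delta)^2}+o(1)\Bigr)\frac{n^2}{\log_{k+2}n}.
\]
\end{prop}

\begin{proof}
Call a quantity negligible if it is $o(n^2/\log_{k+2}n)$. By \eqref{ramp} and \eqref{logK}, the cost of the ramp on $Z_k$ is at most the asserted bound, and the cost of every other ramp is negligible. Note also that
\begin{equation}\label{star}
\text{the edges of $\Sigma_j$ with resistance $u_j$ have total conductance at most }\frac{3m_j}{u_j}\le\frac{3n}{\beta_{j-1}}.
\end{equation}

\emph{1. Stages $i<k$.} Until stage $i$ ends or fails, $X$ is the walk on the fixed tree $P_i\cup\Sigma_{i+1}$ (on $\Sigma_0$ if $i=-1$). It is stopped no later than the hitting time of the distinguished tip $z$ of $\Sigma_{i+1}$.

An arm of $\Sigma_{i+1}$ has resistance $\beta_i$, so the ramp vertex $y_l$ satisfies $R(y_l,z)=r_l$. By \eqref{green}, the mean time charged to the ramp is at most its cost. Every vertex of $\Sigma_{i+1}$ is within resistance $2\beta_i$ of $z$, and $R(X_{\tau_i},z)\le\beta_{i-1}$ when $i\ge0$. By \eqref{green} and \eqref{star}, the other edges are therefore charged $O(n)$. So these stages have negligible mean length.

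\emph{2. Stage $k$ and the return.} If there is no failure, then after $T_b$ the walk runs in the fully planned network. The path from $v_j$ to $a$ along $Q_{j-1},\dots,Q_0$ has resistance at most $2\rho_j$. This follows by induction from
\[
\rho_{j+1}+(u_{j+1}-3\rho_j)+\rho_j+2\rho_j\le2\rho_{j+1}.
\]
Hence $R(y_l,a)\le r_l$ on the ramp of $Z_k$ and on the ramps of the arcs $Q_j$.

Write $b=y_{l'}$. By \eqref{green}, a vertex $y_l$ of the ramp on $Z_k$ gains mean local time at most $(r_l-r_{l'})^+$ during stage $k$, and at most $\min(r_l,r_{l'})$ during the return. The sum is $r_l$, so this ramp is charged at most its cost. The same holds for the ramps on the arcs $Q_j$.

For the remaining edges we use $R(b,a)\le K_k\rho_k\le\beta_j$, which holds for $-1\le j<k$. It shows that, during the return, the ramp on $P_j$ is charged at most its cost and the edges in \eqref{star} are charged $O(n)$.

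\emph{3. Failures.} At time $\tau_i$ the resistance behind the walk to $v_i$ is at least $K_i\rho_i$. The resistance ahead to $z$ (to $b$, if $i=k$) is at most $K_i^{1-\delta}\rho_i$. So stage $i$ fails by a return to $v_i$ with probability at most $K_i^{-\delta}$. Since $K_i\le(\log m_i)^{1-\delta}$, Lemma \ref{luck} shows that failure at a tip of $\Sigma_i$ also has probability at most $K_i^{-\delta}$ for large $n$. The total probability of failure is thus $o(1/\log_{k+2}n)$.

Suppose that stage $i$ fails. The edges already fixed lie in the stars $\Sigma_j$ with $j\le i+1$ or in the ramps on $P_0,\dots,P_i$. By \eqref{ramp}, \eqref{order} and \eqref{star}, the final network has total conductance $O(n^2/\beta_i)$. Every arc $Q_j$ has resistance $O(\beta_i)$, because the part already fixed at either end has resistance at most $\beta_i$. The walk is within resistance $\beta_i$ of some $v_j$. By \eqref{green}, the mean time needed to finish the commute is $O(n^2)$. So the contribution of failures is negligible.
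\end{proof}

\section{The dynamic solution}
\subsection{A supermartingale along a path}
Harmonic functions on a network depend on conductances which have not yet been chosen. Along a path, however, the eigenvalue equation can be solved one edge at a time.

Fix $\theta>0$ and put $\lambda=\cosh\theta-1$. Let $\gamma=(x_0,\dots,x_\ell)$ be a simple path with positive conductances $c_1,\dots,c_\ell$. For real $\nu$ define
\[
\mathsf M(c)=\begin{pmatrix}\cosh\theta&1/c\\ c\sinh^2\theta&\cosh\theta\end{pmatrix},\qquad
\begin{pmatrix}\psi_j\\ I_j\end{pmatrix}=\mathsf M(c_j)\cdots\mathsf M(c_1)\begin{pmatrix}1\\ \nu\end{pmatrix}.
\]
Each $\mathsf M(c)$ has determinant $1$, and
\begin{equation}\label{flux}
c_{j+1}(\psi_{j+1}-\psi_j)=I_j+\lambda c_{j+1}\psi_j,\qquad c_j(\psi_j-\psi_{j-1})=I_j-\lambda c_j\psi_j.
\end{equation}
Write
\[
\mathsf M(c_\ell)\cdots\mathsf M(c_1)=\begin{pmatrix}A_\gamma&B_\gamma\\ B'_\gamma&D_\gamma\end{pmatrix}.
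\]
Exchanging the diagonal entries of $2\times2$ matrices reverses products and fixes each $\mathsf M(c)$. So the reversed path $\bar\gamma$ has
\begin{equation}\label{rev}
A_{\bar\gamma}=D_\gamma,\qquad B_{\bar\gamma}=B_\gamma.
\end{equation}

The next lemma is a relative of the solution of the discounted problem in \cite{JH}. It says that a path which is fast in one direction is very slow in the other.

\begin{lem}\label{hyp}
If $\nu>0$ then $\psi_jI_j\ge\nu\exp(2\theta j)$. Moreover
\begin{equation}\label{AD}
\log(2A_\gamma)\,\log(2D_\gamma)\ge\theta^2\ell^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\nu>0$, $p=\log(\psi_j/\psi_{j-1})$ and $q=\log(I_j/I_{j-1})$. Then $p,q>0$ and $(\exp p-\cosh\theta)(\exp q-\cosh\theta)=\sinh^2\theta$, which rearranges to
\[
\cosh\frac{p+q}2=\cosh\theta\,\cosh\frac{p-q}2.
\]
The function $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at $0$, so it is subadditive. Hence $(p+q)^2/4\ge\theta^2+(p-q)^2/4$, that is, $pq\ge\theta^2$. In particular $p+q\ge2\theta$, which gives the first claim.

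By the Cauchy--Schwarz inequality, we also have $\log\psi_\ell\,\log(I_\ell/\nu)\ge\theta^2\ell^2$. Take $\nu=A_\gamma/B_\gamma$. Then $\psi_\ell=2A_\gamma$ and $I_\ell/\nu=(2A_\gamma D_\gamma-1)/A_\gamma\le2D_\gamma$, which gives \eqref{AD}.
\end{proof}

Now take any policy on any graph and a deterministic simple path $\gamma$. Let $\tau$ be a stopping time with $X_\tau=x_0$ on $(\tau<\infty)$. For $t\ge\tau$, erase loops chronologically from the trajectory on $[\tau,t]$. Let $j_t$ be the number of edges in the longest initial segment that the resulting path shares with $\gamma$, and put $\sigma=\inf\{t\ge\tau:j_t=\ell\}$.

\begin{lem}\label{super}
If $\nu\ge0$ is $\F_\tau$-measurable then, on $(\tau<\infty)$,
\[
\E\Bigl[\psi_\ell\exp\bigl(-\lambda[\Theta_\gamma(\sigma)-\Theta_\gamma(\tau)]-\nu[L_{x_0}(\sigma)-L_{x_0}(\tau)]\bigr)1_{(\sigma<\infty)}\Bigm|\F_\tau\Bigr]\le1.
\]
\end{lem}

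\begin{proof}
The process $\psi_{j_t}$ is adapted, since it depends only on edges already traversed. By \eqref{flux}, $\psi_j$ increases with $j$.

Suppose that $j_t=j<\ell$. If $X_t\ne x_j$, the next jump cannot increase $j_t$. If $X_t=x_j$, then $c_{j+1}$ has been chosen. In this case a jump to $x_{j\pm1}$ changes $j_t$ to $j\pm1$, and no other jump increases it. By \eqref{flux}, the drift of $\psi_{j_t}$ is then at most
\[
\frac{\lambda(c_j+c_{j+1})+\nu1_{(j=0)}}{\pi(x_j)}\,\psi_j,\qquad\text{where }c_0:=0.
\]
This bound remains true if $c_{j+1}=0$. It follows that
\[
\psi_{j_t}\exp\bigl(-\lambda[\Theta_\gamma(t)-\Theta_\gamma(\tau)]-\nu[L_{x_0}(t)-L_{x_0}(\tau)]\bigr),
\]
stopped at $\sigma$, is a non-negative local supermartingale started from $1$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Crossing a subdivided edge}
We return to Assumption \ref{A}, with $n\ge2$. Regard a directed edge $e$ of $H$, from $u$ to $w$, as a path in $H_n$. A \emph{crossing} of $e$ is a piece of trajectory which leaves $u$ along $e$ and next meets the vertex set of $H$ at $w$. Once $e$ has been crossed, its conductances are known and positive, and we set
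\[
\kappa_e:=\frac{D_e-1}{B_e}>0.
\]
Informally, $1/B_e$ is the rate at which $e$ is crossed quickly, per unit of local time at $u$. Likewise $\kappa_e$ is the rate at which the walk is trapped in $e$, per unit of local time at $w$.

\begin{lem}\label{cross}
Let $t_*>0$, $K=\lambda t_*$ and $\xi>0$. Let $\tau$ be a stopping time and let $l>0$ be $\F_\tau$-measurable. Under any policy the following hold.
\begin{enumerate}
\item[(a)] With probability at most $1/\xi$, the edge $e$ is crossed by time $t_*$ and $A_e>\xi\exp(\lambda\Theta_e(t_*))$.
\item[(b)] Suppose that $X_\tau=u$ on $(\tau<\infty)$. With probability at most $\exp(K+1)/\xi$, a crossing of $e$ starts after $\tau$ and ends at a time $\sigma\le t_*$, with $L_u(\sigma)-L_u(\tau)\le l$ and $B_e>\xi l$.
\item[(c)] Suppose that $X_\tau=w$ on $(\tau<\infty)$. With probability at most $\exp(K-\xi)$, the edge $e$ is crossed by time $t_*$, and we have $\tau\le t_*$, $L_w(t_*)-L_w(\tau)\ge l$ and $\kappa_e\ge\xi/l$.
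\end{enumerate}
\end{lem}

\begin{proof}
For $\gamma=e$, the time $\sigma$ of Lemma \ref{super} is the end of the first crossing of $e$ after $\tau$, and $\psi_n=A_e+\nu B_e$. Markov's inequality gives (a) on taking $\tau=T_u$ and $\nu=0$, and gives (b) on taking $\nu=1/l$.

For (c), compute $\psi$ along $\bar e=(x_0=w,\dots,x_n=u)$ with the negative value $\nu=-\xi/l$. On the event in (c), \eqref{rev} gives $\psi_n=D_e+\nu B_e\ge1$. All the $\psi_j$ are then positive. Indeed, at a first index with $\psi_j\le0$, \eqref{flux} would give $I_j<0$, and all later values of $\psi$ would be negative.

Now put $j_t=j$ if $X_t=x_j$ with $0<j<n$ and the last vertex of $H$ visited was $w$. Put $j_t=0$ otherwise. Consider
\[
\psi_{j_t}\exp\bigl(-\lambda(t-\tau)-\nu[L_w(t)-L_w(\tau)]\bigr),\qquad t\ge\tau.
\]
Stop this process as soon as $X_t=x_j$ with $j=j_t$ and one of the following holds: $c_{j+1}=0$; or $\psi_{j+1}\le0$; or $j=n-1$ and $\psi_n<1$. This is a stopping time, because $c_{j+1}$ has been chosen by then. It is infinite on the event in (c).

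By \eqref{flux}, the stopped process is a positive supermartingale. The only change from the previous computation is that a completed crossing of $\bar e$ leads to the value $\psi_0=1$ instead of $\psi_n\ge1$. Since $L_w$ increases only when $j_t=0$, the supremum of the process is at least $\exp(\xi-K)$ on the event in (c). The maximal inequality gives the result.
\end{proof}

\subsection{The lower bound}
\begin{prop}\label{lower}
Suppose that either
\begin{enumerate}
\item[(i)] a bridge of $H$ separates $a$ from $b$, and $s=s_n\to\infty$ with $s\le\log n$; or
\item[(ii)] there is no such bridge, and $s=(1+\delta)(\log_{k+2}n)/(2\Lambda^2)$ for some $\delta>0$.
\end{enumerate}
Then $\P(\s\le n^2/s)\to0$ as $n\to\infty$, uniformly over policies on $H_n$.
\end{prop}

\begin{proof}
Fix $\eps\in(0,\frac12)$ and $K\ge1$. Put $t_*=n^2/s$ and $\lambda=K/t_*$, so that $\theta^2n^2\sim2Ks$. Below, $h$ depends only on $H$ and $\eps$. The constants $C$ may change from line to line, and depend only on $H$, $\eps$ and $K$. We consider only crossings completed by time $t_*$.

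\emph{1. A good event.} For a vertex $v$ of $H$, let $\ell_v$ be its local time when the first crossing out of $v$ starts. Put $r_a=1/\pi(a)$. For $v\ne a$ put $r_v=1/\kappa_e$, where $e$ is the edge along which $v$ is first hit. Thus $r_v$ is $\F_{T_v}$-measurable. Define the integer $J_v$ by
\[
2^{J_v-1}r_v<\ell_v\le2^{J_v}r_v.
\]
We claim that, with probability at least $1-\eps-1/n$, all of the following hold.
\begin{enumerate}
\item[(G1)] $\log(2A_e)\le\lambda\Theta_e(t_*)+h$ for each crossed edge $e$.
\item[(G2)] $B_f\le C/\kappa_e$ whenever a crossing of $e$ is immediately followed by one of $f$.
\item[(G3)] If $f$ is the first edge crossed out of $v$, and $e$ is any crossed edge ending at $v$, then
\[
B_f\le C\ell_v(1+|J_v|)^{1+\eps}\quad\text{and}\quad\kappa_e\ell_v\le C(1+|J_v|)^{\eps}.
\]
\item[(G4)] $|J_a|\le C\log n$.
\end{enumerate}
We use Lemma \ref{cross} and a union bound over the edges of $H$. Part (a) gives (G1).

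For (G2), let $\tau$ be the end of the first crossing of $e$, at which time $\kappa_e$ is known. By (c), with high probability the head of $e$ gains local time at most $C/\kappa_e$ between $\tau$ and $t_*$. Now apply (b) to $f$ with $l=C/\kappa_e$.

For (G3), take $\tau=T_v$. For each $j\in\Z$, apply (b) with $l=2^jr_v$ and $\xi=C(1+|j|)^{1+\eps}$, and apply (c) with $l=2^{j-1}r_v$ and $\xi=C(1+|j|)^\eps$. The sum over $j$ of the error probabilities is as small as we please when $C$ is large.

Finally, $\ell_a/r_a$ lies between the first holding time and $t_*$. That holding time exceeds $1/n$ with probability at least $1-1/n$, which gives (G4).

From now on we suppose that (G1)--(G4) hold and that $\s\le t_*$. We shall reach a contradiction for large $n$.

\emph{2. Each crossing increases $\kappa$.} By \eqref{AD} and (G1), every crossed edge satisfies
\begin{equation}\label{big}
\log(2D_e)\ge\frac{\theta^2n^2}{\lambda\Theta_e(t_*)+h}\ge\frac sC.
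\end{equation}
If $\bar e$ were crossed too, then \eqref{rev} and (G1) would give $\log(2D_e)\le K+h$. So, for large $n$, no edge is crossed in both directions. This is already a contradiction in case (i), and we continue with case (ii).

Let $e_1,e_2,\dots$ be the successive crossings up to time $\s$, and put
\[
y_i=\log\kappa_{e_i},\qquad z_i=-\log B_{e_i}.
\]
Then $y_i-z_i=\log(D_{e_i}-1)$, while $z_{i+1}\ge y_i-C$ by (G2). By \eqref{big}, for large $n$ both sequences are increasing and $z_i<y_i$. Moreover, for $i\le i'$,
\begin{equation}\label{sum}
y_{i'}-z_i\ge\sum_{m=i}^{i'}\bigl(\log(2D_{e_m})-C\bigr),
\end{equation}
and each summand is at least $s/C$.

\emph{3. Nested loops.} Call $[i,i']$ a \emph{loop at $v$} if $e_i$ is the first crossing out of $v$, $i'>i$, and $e_{i'}$ ends at $v$. Its \emph{height} is $y_{i'}-z_i=\log(\kappa_{e_{i'}}B_{e_i})$. By \eqref{sum} and (G3), the height $\Gamma$ of any loop at $v$ satisfies
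\begin{equation}\label{height}
s/C\le\Gamma\le C+(1+2\eps)\log(1+|J_v|).
\end{equation}

Let $[i,i']$ be a loop of height $\Gamma$. Suppose that the first crossing out of some $v'\ne a$ is $e_m$, where $i<m\le i'$. Write $J=J_{v'}$, and note that $\log r_{v'}=-y_{m-1}$. The second inequality in (G3), applied to $e_{m-1}$, gives $2^{J-1}\le C(1+|J|)^\eps$, and so $J\le C$. The first inequality gives
\[
-J\log2-(1+\eps)\log(1+|J|)-C\le z_m-y_{m-1}\le y_{i'}-z_i=\Gamma.
\]
Together these show that $|J|\le C(1+\Gamma)$. By \eqref{height},
\begin{equation}\label{nest}
\text{every loop at $v'$ has height at most }C+(1+2\eps)\log(1+\Gamma).
\end{equation}

For $0\le q\le k$, consider the loop at $v_q$ which ends with the first visit to $v_q$ after $T_b$, and call its height $\Gamma_q$. By (G4) and \eqref{height}, $\Gamma_0\le(1+2\eps+o(1))\log\log n$. For $q<k$, the first crossing out of $v_{q+1}$ comes after the first crossing out of $v_q$ and ends by time $T_b$. So \eqref{nest} applies $k$ times, and yields
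\begin{equation}\label{top}
\Gamma_k\le(1+2\eps+o(1))\log_{k+2}n.
\end{equation}

\emph{4. The last loop contains a cycle.} The crossings of the loop at $v_k$ made up to time $T_b$ include a directed simple path in $H$ from $v_k$ to $b$. Those made afterwards include one from $b$ to $v_k$.

Suppose that these paths share an interior vertex $v'$. Then $v'$ is joined to $b$ by a path avoiding $v_k$. So $v'\ne a$, and $v'$ is first visited after $v_k$. The walk leaves $v'$ before $T_b$ and comes back afterwards, so there is a loop at $v'$. By \eqref{nest} and \eqref{top} its height is $O(\log s)$, contradicting the lower bound in \eqref{height}.

The two paths are therefore internally disjoint. As no edge is crossed in both directions, they form a cycle through $v_k$ and $b$, which has at least $\Lambda$ edges. The times $\Theta_e(t_*)$ charged to distinct edges sum to at most $t_*$. So \eqref{big}, \eqref{sum} and the Cauchy--Schwarz inequality, applied to $\Lambda$ edges of the cycle, give
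\[
\Gamma_k\ge\frac{\Lambda^2\theta^2n^2}{K+\Lambda h}-C=\Bigl(\frac{(1+\delta)K}{K+\Lambda h}-o(1)\Bigr)\log_{k+2}n.
\]
If $2\eps<\delta$ and $K$ is large, this contradicts \eqref{top}.

In both cases we conclude that $\P(\s\le t_*)\le\eps+1/n$ for all $n$ beyond a threshold which does not depend on the policy. Since $\eps$ can be arbitrarily small, the proof is complete.
\end{proof}

We can now give the solution for subdivided graphs.

\begin{thm}\label{main}
Suppose that Assumption \ref{A} holds. If no bridge of $H$ separates $a$ from $b$, then
\[
\lim_{n\to\infty}\frac{\log_{k+2}n}{n^2}\,\V(H_n)=2\Lambda^2.
\]
If some bridge does, then $\V(H_n)/n^2$ is bounded away from $0$ and $\infty$.
\end{thm}

\begin{proof}
The first statement follows from Propositions \ref{upper} and \ref{lower}(ii) on letting $\delta\downarrow0$. In the second, the upper bound comes from the static optimum. If $\V(H_n)/n^2\to0$ along a subsequence, take $s=\min\{\log n,\,n\V(H_n)^{-1/2}\}$ along it. Proposition \ref{lower}(i) then gives $\V(H_n)\ge(1-o(1))\,n\V(H_n)^{1/2}$, which is a contradiction.
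\end{proof}

\section{Networks with many cycles}
\subsection{A bound for every graph}
The next result is a Carne--Varopoulos inequality in which the price of adaptivity is a sum over simple paths.

\begin{thm}\label{paths}
If $G$ has $N<\infty$ simple paths from $a$ to $b$, then
\[
\V(G;a,b)\ge\frac{(d-1)^2}{4\log(2dN)}.
\]
\end{thm}

\begin{proof}
We may assume that $\s<\infty$ almost surely. Apply Lemma \ref{super} to a simple path $\gamma$ from $a$ to $b$, with $\tau=0$ and $\nu=\lambda\pi(a)$. Then $\lambda\Theta_\gamma(t)+\nu L_a(t)\le2\lambda t$. By Lemma \ref{hyp},
\[
\psi_\ell^2\ge\frac{\psi_{\ell-1}I_{\ell-1}}{c_\ell}\ge\frac{\lambda\pi(a)}{\pi(b)}\exp\bigl(2\theta(d-1)\bigr).
\]
Since $\sigma=T_b$ for one of the $N$ paths, summing over them gives
\[
\E\Bigl[\sqrt{\pi(a)/\pi(b)}\,\exp(-2\lambda T_b)\Bigr]\le N\lambda^{-1/2}\exp\bigl(-\theta(d-1)\bigr).
\]
Conditionally on $\F_{T_b}$, the same bound holds for the return journey, with $a$ and $b$ exchanged. The square roots cancel, leaving
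\[
\E[\exp(-2\lambda\s)]\le N^2\lambda^{-1}\exp\bigl(-2\theta(d-1)\bigr).
\]

Put $h=\log(2dN)$. If $h\ge d/4$, the theorem follows from $\E[\s]\ge2d$. Otherwise take $\theta=2h/(d-1)$, which lies in $[1/d,1]$. Then $\theta^2/2\le\lambda\le\theta^2$, and the right-hand side above is at most $\exp(-2h)$. Jensen's inequality gives $\E[\s]\ge h/\theta^2$, as required.
\end{proof}

\subsection{Valves}
We now build a device which lets the walk through in whichever direction is wanted, without any growth of conductance.

\begin{defn}
Put $M=4000$. A \emph{valve} consists of two disjoint finite trees, containing \emph{terminals} $p$ and $q$ respectively, and $3M$ \emph{strands}. The strands are paths of length at least $3$ from one tree to the other, whose interiors are disjoint from each other and from the trees.
\end{defn}

In each strand select a \emph{gate}, that is, an edge with both ends in the interior of the strand. Spread resistance $M/3$ evenly over each of the two remaining parts of the strand. Give every tree edge a large conductance $\omega$.

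The \emph{rule towards $q$} is as follows. When a gate is reached, we make a \emph{decision}. The gate is opened, with conductance $3/M$, if it is reached from the side of $p$. Otherwise it is closed, with conductance $0$. The rule towards $p$ is symmetric.

At the $M$th decision the valve is \emph{frozen}. The other $2M$ gates are given a common conductance in $[0,3/M]$ which makes the effective conductance between $p$ and $q$ equal to $1$. Such a value exists by continuity: the value $0$ gives effective conductance at most $1$, and the value $3/M$ gives more than $1$ when $\omega$ is large.

The \emph{state} of the valve records the decisions made so far. Write $z\le M$ for their number, and call the valve \emph{fresh} if $z\le M/4$.

Run the walk on the valve alone, under the rule towards $q$, and observe it at the terminals using the clock $L_p+L_q$. The terminal and the state together form a finite Markov chain. Let $f$ be its rate of moving from $p$ to $q$, and $g$ its rate of moving from $q$ to $p$. If $\omega$ is large enough then, in every state,
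\begin{equation}\label{rates}
f\ge1,\qquad g\le\min\Bigl(1,\frac{z+1}M\Bigr),\qquad\text{and decisions occur at mean rate at most }10.
\end{equation}

To see this, note first that $f=g=1$ in a frozen state. In any other state, excursions from a terminal enter the strands at a bounded rate. On re-entering a tree, the walk hits its terminal before entering a strand again with probability $1-O(1/\omega)$. So, as $\omega\to\infty$, the rates converge to those obtained by contracting each tree to a point. There an open strand has conductance $1/M$, and an undecided strand acts as open from $p$ and closed from $q$. Thus $f\ge(3M-z)/M>2$ and $g\le z/M$, while decisions occur at rate at most $3M\cdot3/M=9$.

There are finitely many states, so we may fix $\omega$ such that \eqref{rates} and its mirror image both hold.

\begin{lem}\label{valve}
Start at $p$, in any state, under the rule towards $q$. Stop when the walk is at $q$ with $L_q=l$, and let $F$ be the value of $L_p$ at that time. Let $u\ge0$ and $w=l+u$.
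\begin{enumerate}
\item[(a)] $\E[F]\le l+1$ and $\E[(F+u)^2]\le w^2+4w+2$.
\item[(b)] If the valve is initially fresh and $l\ge11$, then $\E[(F+u)^2]\le w^2-7w+63$.
\item[(c)] If initially $z=0$ and $l\le11$, then the valve is finally fresh with probability at least $3/4$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U=w+L_p-L_q+1_{(X=p)}$. It starts at $w+1$, stays non-negative, and ends at $F+u$. Its drift is $1-f\le0$ at $p$ and $g-1\le0$ at $q$. Hence $\E[F]\le l+1$.

At $p$, where $U\ge1$, the drift of $U^2$ is $2U-f(2U-1)\le1$. At $q$, where $U\ge w-L_q$, it is $-2U+g(2U+1)\le1-2U(1-g)$. Write $g_y$ for the value of $g$ when the walk is at $q$ with $L_q=y$. Localisation and Fatou's lemma give
\[
\E[(F+u)^2]\le(w+1)^2+(2l+1)-2\int_0^l(w-y)(1-\E[g_y])\,dy.
\]
This proves (a).

By (a) and \eqref{rates}, the mean number of decisions made while $L_q\le11$ is at most $10(12+11)=230$. Markov's inequality gives (c). For an initially fresh valve we also get $\E[g_y]\le(1000+231)/4000\le\frac12$ for $y\le11$. The subtracted term is then at least $11w-61$, which gives (b).
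\end{proof}

We analyse a chain of valves through its local times. This is the Ray--Knight method, used by Basdevant and Singh \cite{BS} to decide when a cookie random walk has positive speed. The extra difficulty here is that the outward journey wears out some of the valves needed for the return.

\begin{prop}\label{chain}
Suppose that $G$ contains $m$ valves, each with at most $\Delta$ edges, the $i$th having terminals $p_{i-1}$ and $p_i$, where $p_0=a$ and $p_m=b$. Suppose that they are disjoint apart from these shared terminals. Then $\V(G;a,b)\le Cm$, where $C$ depends only on $\Delta$.
\end{prop}

\begin{proof}
Use only these valves. Apply the rule towards $b$ until $T_b$, and the rule towards $a$ afterwards. The state space is finite and $f\ge1$, so $\s<\infty$ almost surely.

Construct the walk from independent unit Poisson processes, one for each directed edge $xy$, read at time $c(xy)L_x$. In terms of local time, the moves within a valve are then those of the walk on that valve alone, driven by its own Poisson processes.

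\emph{1. The outward journey.} Let $Y_i=L_{p_i}(T_b)$, so that $Y_m=0$. Then $Y_{i-1}$ and the state of valve $i$ at $T_b$ are produced by the experiment of Lemma \ref{valve} with $l=Y_i$. By downward induction, $Y_i$ depends only on the Poisson processes of valves $i+1,\dots,m$.

Put $u_m=0$ and
\[
u_{i-1}=\begin{cases}(u_i-3)^+&\text{if valve $i$ is fresh at }T_b,\\ u_i+3&\text{otherwise.}\end{cases}
\]
Let $W_i=Y_i+u_i$. We claim that, conditionally on the Poisson processes of valves $i+1,\dots,m$,
\begin{equation}\label{lyap}
\E[W_{i-1}^2]\le W_i^2-W_i+C.
\end{equation}
If $Y_i\ge11$, this is Lemma \ref{valve}(b) with $u=u_i+3$. If $Y_i<11$ and $u_i\ge3$, then (a) and (c) show that $W_{i-1}-W_i$ has bounded second moment and mean at most $1+\frac34-\frac94=-\frac12$. In the remaining case $W_i<14$, and (a) suffices.

Summing \eqref{lyap} gives $\E[W_0^2]+\sum_{i=1}^m\E[W_i]\le Cm$. Therefore
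\begin{equation}\label{out}
\E[u_0^2]+\sum_{i=0}^m\E[Y_i+u_i]\le Cm.
\end{equation}

\emph{2. The return journey.} Condition on $\F_{T_b}$, which determines all the $u_i$. Let $Y'_i=L_{p_i}(\s)-L_{p_i}(T_b)$ and $W'_i=Y'_i+u_i$. Now $Y'_0=0$, and $Y'_i$ is produced by valve $i$, used in the opposite direction, with $l=Y'_{i-1}$.

Condition also on the Poisson processes of valves $1,\dots,i-1$. Write $W=W'_{i-1}$, and apply Lemma \ref{valve} with $u=u_i$.
\begin{itemize}
\item If valve $i$ is not fresh at $T_b$, then $w=W-3$, and (a) gives the bound $W^2-2W-1$.
\item If it is fresh and $l\ge11$, then $W\le w\le W+3$, and (b) gives the bound $W^2-W+72$.
\item If it is fresh and $l<11$, then (a) gives the bound $W^2+10W+23$, and here $W\le11+u_{i-1}$.
\end{itemize}
In every case,
\[
\E[(W'_i)^2]\le W^2-W+11u_{i-1}+144.
\]
Summing, and using $W'_0=u_0$ and \eqref{out}, we obtain $\sum_{i=0}^m\E[Y'_i]\le Cm$.

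\emph{3. Conclusion.} The weights $\pi(p_i)$ are deterministic, and the mean number of jumps from terminals is $\sum_i\pi(p_i)\E[Y_i+Y'_i]$. There are only finitely many valves with at most $\Delta$ edges. Each has finitely many states, in all of which a terminal is accessible from every vertex. So the weights $\pi(p_i)$, and the conditional mean number of jumps between successive visits to terminals, are bounded in terms of $\Delta$. Hence $\E[\s]\le Cm$.
\end{proof}

\subsection{Linear commute times}
An infinite graph is \emph{one-ended} if removing any finite set of vertices leaves exactly one infinite component. The lattices $\Z^D$ with $D\ge2$ are examples.

\begin{thm}\label{linear}
Let $G$ be a connected, locally finite, one-ended, vertex-transitive graph. There is a constant $C_G$ such that, for all vertices $a\ne b$,
\[
2d(a,b)\le\V(G;a,b)\le C_G\,d(a,b).
\]
\end{thm}

\begin{proof}
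The lower bound is trivial. Write $\mathcal B(x,r)$ for the closed ball of radius $r$ about $x$. Its complement has one infinite component and finitely many finite ones. So there are integers $r<r'\le r''$ such that any two vertices at distance $r'$ from $x$ are joined within $\mathcal B(x,r'')\setminus\mathcal B(x,r)$. By transitivity, $r'$ and $r''$ can be chosen independently of $x$. Put $r_0=1$, $r_{j+1}=r_j''$ and $r_*=r_{3M}+1$.

If $d<2r_*$, the static bound $2d^2\le4r_*d$ suffices. Otherwise, cut a geodesic from $a$ to $b$ into consecutive pieces with lengths between $2r_*$ and $4r_*$. In each piece choose a vertex $x$ at distance at least $r_*$ from both ends. Delete one edge of the piece at $x$. The two remaining paths are the trees of a valve, and the ends of the piece are its terminals.

For each $0\le j<3M$, the two vertices of the piece at distance $r_j'$ from $x$ are joined within $\mathcal B(x,r_{j+1})\setminus\mathcal B(x,r_j)$. Take a simple such path, and let the $j$th strand be a minimal subpath of it from one tree to the other. The ends of this strand are at distance at least $4$ from each other. Different strands lie in disjoint annuli.

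The balls $\mathcal B(x,r_*-1)$ belonging to different pieces are disjoint, and each meets the geodesic only inside its own piece. Since $G$ has bounded degree, the valves have a bounded number of edges. Proposition \ref{chain} now applies, with $m\le d$.
\end{proof}

\section{Concluding remarks and further problems}
The gains obtained here come from edges whose conductances are still free. Once the whole network is fixed, each further commute has mean at least $2d^2$. We also stress that the results are asymptotic. The quantity $8d^2/\log\log d$ falls below $2d^2$ only for enormous $d$, and we have made no attempt to optimise $M$ or $C_G$.

When a bridge separates $a$ from $b$, we have found only the order of $\V(H_n)$. We expect $\V(H_n)/n^2$ to converge to the value of a control problem, like that of \cite{HJ}, for a reversible diffusion on the metric graph of $H$. Theorem \ref{main} suggests that the value of that problem is zero exactly when there is no separating bridge.

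We do not know the order of $\V$ on the ladder $\Z\times\{0,1\}$, which has exponentially many paths but contains no valves. It would also be interesting to know whether Theorem \ref{linear} has an analogue on large boxes in $\Z^2$ when all conductances must lie in $[1,2]$.

\begin{thebibliography}{99}
\bibitem{ABGK} G. Amir, I. Benjamini, O. Gurel-Gurevich and G. Kozma, Random walk in changing environment, arXiv:1504.04870.
\bibitem{BS} A.-L. Basdevant and A. Singh, On the speed of a cookie random walk, \emph{Probab. Theory Related Fields} 141 (2008), 625--645.
\bibitem{BD} B. Bukh and Q. Dubroff, Faster random walks via infrequent steering, arXiv:2605.18712.
\bibitem{Carne} T. K. Carne, A transmutation formula for Markov chains, \emph{Bull. Sci. Math.} 109 (1985), 399--405.
\bibitem{CRRST} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, The electrical resistance of a graph captures its commute and cover times, \emph{Proc. 21st ACM Symposium on Theory of Computing} (1989), 574--586.
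\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, \emph{Ann. Appl. Probab.} 10 (2000), 726--752.
\bibitem{GHSS} A. Georgakopoulos, J. Haslegrave, T. Sauerwald and J. Sylvester, The power of two choices for random walks, \emph{Combin. Probab. Comput.} 31 (2022), 73--100.
\bibitem{HJ} M. E. Hern\'andez-Hern\'andez and S. D. Jacka, Dynamic minimisation of the commute time for a one-dimensional diffusion, arXiv:2403.06715.
\bibitem{Hirsch} W. M. Hirsch, A strong law for the maximum cumulative sum of independent random variables, \emph{Comm. Pure Appl. Math.} 18 (1965), 109--127.
\bibitem{JH} S. D. Jacka and M. E. Hern\'andez-Hern\'andez, Minimising the expected commute time, arXiv:1207.2719.
\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{Var} N. Th. Varopoulos, Long range estimates for Markov chains, \emph{Bull. Sci. Math.} 109 (1985), 225--252.
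\bibitem{Virag} B. Vir\'ag, Fast graphs for the random walker, arXiv:math/0102200.
\end{thebibliography}

\end{document}
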